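\documentclass[10pt]{amsart}
\usepackage{amssymb}
\usepackage{booktabs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\eps}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\Om}{\Omega}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Cr}{\mathrm{Cr}}

\begin{document}
\title[Distance-regular baby Fock models]{Distance-regular baby Fock models on hypercubes and orthogonal polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A choice of commutation signs in the baby Fock model puts weights on the distance $k$-graphs of a hypercube. We determine all sequences of signs for which, for every $k$, the $k$-th weighted graph is asymptotically (in $L^2$) a monic polynomial of degree $k$ in the first one. Their graphon limits form seven families and one sporadic example, and the $q$-Hermite polynomials occur exactly for quasirandom signs.
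\end{abstract}

\maketitle

\section{Introduction}

In a distance-regular graph the $k$-th distance matrix is a polynomial of degree $k$ in the adjacency matrix. Many limit theorems in the spectral analysis of growing graphs rest on this property or on an asymptotic form of it, see \cite{HO07, HLO}. Lee and Obata \cite{LO} found a weighted example. Given symmetries $\gamma_1,\dots,\gamma_n$ which pairwise commute or anticommute, they regarded
\[
X_k=n^{-k/2}\sum_{i_1,\dots,i_k\ \mathrm{distinct}}\gamma_{i_1}\cdots\gamma_{i_k}
\]
as a weighted graph on the distance $k$-graph of the $n$-cube. For independent commutation signs of mean $q$ they proved that $X_k$ is asymptotically the $q$-Hermite polynomial $H^q_k(X_1)$. In that case $X_1$ tends to the $q$-gaussian of \cite{BS91}, by Speicher's central limit theorem \cite{Sp92}. C\'ebron, Oliveira Santos and Youssef \cite{COY} have since extended the central limit theorem to all signs which converge as graphons, and obtained a very large class of limit laws.

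Here we ask which signs make the weighted cube asymptotically distance-regular, in the sense that every $X_k$ is close in $L^2$ to a monic polynomial of degree $k$ in $X_1$. We give the complete answer, with no randomness or symmetry assumed (Theorem \ref{thm-main} and Table \ref{table}). There are four families of infinite diameter. They lead to the $q$-Hermite polynomials, the generalized Hermite polynomials, the polynomials of a regular tree, and symmetrized Al-Salam--Chihara polynomials. In finite diameter the graph of commuting pairs must approach a blow-up of a complete graph, a perfect matching, a crown graph or the pentagon. In particular the theorem of \cite{LO} has a converse (Corollary \ref{cor-q}). We also find all signs, for every finite $n$, for which the $X_k$ span an algebra (Corollary \ref{cor-exact}).

Several entries of the list are familiar. Two of them are the sign patterns in Green's construction of parabosons and parafermions \cite{Gr53}, and one gives a sum of free Bernoulli variables. The main point is that the list is complete. As far as we know, this question has not been considered before.

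Section \ref{sec-prelim} collects notation and facts about the weights. In section \ref{sec-kernel} we turn the question into a condition on the limit of the signs and check the examples. Sections \ref{sec-finite} and \ref{sec-general} show that there are no others, and section \ref{sec-main} contains the main result.

\section{Preliminaries}\label{sec-prelim}

\subsection{The baby Fock model}

A \emph{choice of sign} is a symmetric function $\eps:\{1,\dots,n\}^2\to\{\pm1\}$ with $\eps(i,i)=-1$. The pairs with $\eps(i,j)=1$ are the edges of its \emph{commutation graph}. Let $\gamma_i$ be the universal self-adjoint unitaries with $\gamma_i\gamma_j=\eps(i,j)\gamma_j\gamma_i$ for $i\neq j$. The ordered products $\gamma_A$, $A\subset\{1,\dots,n\}$, form an orthonormal basis for the trace $\tau(\gamma_A)=\delta_{A,\emptyset}$. We identify them with the vertices of the $n$-cube and call the cardinality $\#A$ the degree of $\gamma_A$. Left multiplication by $X_k=X_k^\eps$ connects only vertices at distance $k$. We have $X_0=1$, and $X_k=0$ for $k>n$.

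Biane's hypercontractivity \cite[Theorem 5]{Bi97} gives $\norm{\xi}_p\le(p-1)^{k/2}\norm{\xi}_2$ for $2\le p<\infty$ and $\xi$ homogeneous of degree $k$. Hence
\begin{equation}\label{eq-hyper}
\norm{\xi}_p\le C_{k,p}\norm{\xi}_2\qquad\text{if $\xi$ has degree at most $k$,}
\end{equation}
where $C_{k,p}$ does not depend on $n$ or $\eps$.

We need the following form of the recurrence relation of \cite{LO}. Put
\[
c(i_1,\dots,i_j)=\frac1n\sum_{i=1}^n\eps(i,i_1)\cdots\eps(i,i_j),\qquad
Z(i_1,\dots,i_k)=\sum_{j=0}^kc(i_1,\dots,i_j).
\]
Then, for $k\ge0$,
\begin{equation}\label{eq-rec}
X_1X_{k+1}=X_{k+2}+Y_k,\qquad
Y_k=n^{-k/2}\sum_{i_1,\dots,i_k\ \mathrm{distinct}}Z(i_1,\dots,i_k)\gamma_{i_1}\cdots\gamma_{i_k}.
\end{equation}
Indeed, write left multiplication by $\gamma_i$ as $\beta_i^*+\beta_i$, where $\beta_i^*$ raises the degree and $\beta_i$ lowers it, and let $\beta=n^{-1/2}\sum_i\beta_i$. Then $X_k=(\beta^*)^k1$. The relation $\beta_i\beta_j^*=\delta_{ij}+\eps(i,j)\beta_j^*\beta_i$, which holds also for $i=j$, gives $\beta(\beta^*)^{k+1}1=Y_k$.

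\subsection{Limits of choices of sign}

A \emph{kernel} is a symmetric measurable function $W:\Om^2\to[-1,1]$, where $\Om=[0,1]$. We identify kernels which differ by a null set or a measure preserving rearrangement, and we write $u_x=W(x,\cdot)$ for the rows. A choice of sign $\eps$ is regarded as a kernel with $n$ equal steps. We say that $\eps_l\to W$ if, for every finite simple graph $H$, the density
\[
t(H,W)=\int\prod_{ab\in E(H)}W(x_a,x_b)\,d\x
\]
is the limit of $t(H,\eps_l)$. This is convergence of the commutation graphs to the graphon $(1+W)/2$. Convergence to a constant is quasirandomness in the sense of \cite{CGW}.

For $\x\in\Om^k$ let $F(\x)$ be the random graph on $\{1,\dots,k\}$ which contains each edge $ab$ independently with probability $(1+W(x_a,x_b))/2$. By Lov\'asz and Szegedy \cite{LS06}, every sequence of choices of sign has a subsequence converging to a kernel. Also, every kernel is such a limit: the graphs $F(x_1,\dots,x_n)$, with independent uniform $x_i$, serve almost surely as commutation graphs.

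\subsection{The weights}

Let $A$ be a finite graph with a reference order on its vertices. Put $e(a,b)=1$ for edges and $e(a,b)=-1$ for non-edges. For an ordering $\sigma=(\sigma_1,\dots,\sigma_k)$ of the vertices, let $e(\sigma)$ be the product of $e(a,b)$ over the pairs inverted by $\sigma$, and let
\[
s(A)=\sum_\sigma e(\sigma).
\]
We identify sets of vertices with induced subgraphs. Thus $n^{-k/2}s(A)$ is the coefficient of $\gamma_A$ in $X_k$. We call $A$ \emph{active} if $s(A)\ne0$, which does not depend on the reference order.

The number $|s(A)|$ is Kalai's invariant $\nu$ of the complement of $A$. It was studied by Celano, Sieger and Spiro \cite{CSS}, and most of the next lemma can be found in their paper. Two vertices are \emph{twins} if they have the same set of neighbors, so twins are not adjacent. We use $+$ for disjoint unions. The \emph{paw} is a triangle with a pendant edge, and the \emph{house} is the complement of the path on five vertices.

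\begin{lem}\label{lem-active}
\begin{enumerate}
\item For every function $f$ on the $j$-element subsets of $A$,
\[
\sum_\sigma e(\sigma)f(\{\sigma_1,\dots,\sigma_j\})=\sum_{\#B=j}\pm s(B)s(A\setminus B)f(B),
\]
with signs independent of $f$.
\item An active graph has an even number of non-edges, has no twins, and has a matching which misses at most one vertex.
\item An active graph $A$ stays active when we add a vertex adjacent to all others, or an isolated edge, or (if $\#A$ is even) an isolated vertex. So complete graphs, $K_2+K_1$, $2K_2$ and the paw are active.
\item The path on five vertices and the house are active.
\item Let $xy$ be an edge and let $B$ be an active set of at most three other vertices, each adjacent to both or neither of $x,y$. Then $B\cup\{x,y\}$ is active.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Group the orderings by the set of their first $j$ entries.

(2) Reversing $\sigma$ multiplies $e(\sigma)$ by $-1$ for each non-edge. Exchanging two twins multiplies it by $-1$. The matching is found inductively from (1) with $j=2$, since $s$ vanishes on a non-edge.

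(3) For an ordering $\sigma$ of $k$ vertices and a new vertex $y$, put $\chi_y(j)=\prod_{i\le j}e(y,\sigma_i)$. Let new vertices come first in the reference order. Inserting $y$, or an adjacent pair $y,y'$, in all possible ways multiplies $e(\sigma)$ by
\begin{equation}\label{eq-insert}
\Sigma_y=\sum_{j=0}^k\chi_y(j),\qquad\text{respectively}\qquad
\Sigma_y\Sigma_{y'}+\sum_{j=0}^k\chi_y(j)\chi_{y'}(j).
\end{equation}
In the three cases these factors are $k+1$, $2\lfloor k/2\rfloor+2$ and $1$.

(4) By (1) with $j=1$, a graph is active if exactly one vertex can be deleted so as to leave an active graph. By (2) and (3) this applies to the path, with its middle vertex. For the house, take the reference order along the complementary path. Then $s$ is the alternating sum of Eulerian numbers $1-26+66-26+1=16$.

(5) A nonempty $B$ is $K_1$, $K_2$, $K_3$ or $K_2+K_1$. All cases but one follow from (3). In the remaining one, $B$ consists of an edge $zw$ and a vertex $v$, and exactly $z$ and $v$ are adjacent to $x,y$. Deleting $v$ leaves a paw, and deleting any other vertex leaves an odd number of non-edges. We conclude as in (4).
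\end{proof}

\section{Distance-regular kernels}\label{sec-kernel}

Let $W$ be a kernel. We call $\x\in\Om^k$ \emph{active} if $F(\x)$ is active with positive probability. Extending the notation above, put
\[
c(\x)=\int u_{x_1}\cdots u_{x_k},\qquad Z(\x)=\sum_{j=0}^kc(x_1,\dots,x_j).
\]
We say that $W$ is \emph{distance-regular} if there are constants $c_0=1,c_1,c_2,\dots$ such that
\begin{equation}\label{eq-DR}
c(\x)=c_k\qquad\text{for almost every active }\x\in\Om^k.
\end{equation}
The \emph{diameter} $D\le\infty$ is the supremum of those $k$ for which the active $k$-tuples have positive measure. By Lemma \ref{lem-active}(1) they then have positive measure for every $k\le D$. So $c_k$ is determined for $k\le D$, while for $k>D$ it can be chosen freely. We put $\om_k=c_0+\dots+c_{k-1}$ and
\begin{equation}\label{eq-OP}
P_0=1,\qquad P_1=x,\qquad xP_k=P_{k+1}+\om_kP_{k-1}\quad(k\ge1).
\end{equation}

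\begin{prop}\label{prop-reduce}
Suppose that $\eps_l\to W$, and write $X_k=X_k^{\eps_l}$.
\begin{enumerate}
\item If $W$ is distance-regular, then $\norm{X_k-P_k(X_1)}_2\to0$ for all $k$. Moreover $\om_k>0$ for $1\le k\le D$, and $\om_{D+1}=0$ if $D<\infty$.
\item Suppose that $\norm{X_k-Q_k(X_1)}_2\to0$ for all $k$, where $Q_k$ is a real monic polynomial of degree $k$. Then $W$ is distance-regular. For $1\le k\le D+1$, the number $\om_k$ is the coefficient of $Q_{k-1}$ in the expansion of $xQ_k$ in the basis $(Q_j)$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\x\in\Om^k$ be uniform, compute $e(\sigma)$ in $F(\x)$, and put
\[
\Delta_k(\om)=\sum_\sigma e(\sigma)\big(Z(x_{\sigma_1},\dots,x_{\sigma_k})-\om\big).
\]
Given $\x$, the expectation of $e(\sigma)e(\sigma')$ is the product of $W(x_a,x_b)$ over the pairs inverted by exactly one of $\sigma,\sigma'$. Hence $\E\,s(F(\x))^2$ and $\E\,\Delta_k(\om)^2$ are fixed linear combinations of densities of simple graphs with at most $k+2$ vertices.

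When the kernel is a choice of sign, these two expectations equal $k!\norm{X_k}_2^2$ and $k!\norm{Y_k-\om X_k}_2^2$. Here a tuple with two entries in the same step contributes nothing, because exchanging those entries reverses $e(\sigma)$ and preserves $Z$. Therefore
\begin{equation}\label{eq-limits}
k!\norm{X_k}_2^2\to\E\,s(F(\x))^2,\qquad k!\norm{Y_k-\om X_k}_2^2\to\E\,\Delta_k(\om)^2 .
\end{equation}

Assume that \eqref{eq-DR} holds for tuples of length less than $k$. Only active sets $B$ contribute in Lemma \ref{lem-active}(1), so almost surely
\[
\Delta_k(\om)=s(F(\x))\,\big(c_0+\dots+c_{k-1}+c(\x)-\om\big).
\]
Thus $\norm{Y_k-\om X_k}_2\to0$ if and only if \eqref{eq-DR} holds for length $k$ with $\om_{k+1}=\om$.

(1) We get $\norm{Y_k-\om_{k+1}X_k}_2\to0$ for all $k$. The first claim follows by induction from \eqref{eq-rec}, \eqref{eq-hyper} and H\"older's inequality. Next,
\[
\norm{X_{k+1}}_2^2=\langle X_1X_k,X_{k+1}\rangle=\langle X_k,Y_k\rangle,
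\]
so that $\norm{X_k}_2^2\to\om_1\cdots\om_k$. Comparison with \eqref{eq-limits} gives the second claim.

(2) If $xQ_k=\sum_ja_{kj}Q_j$, then $\Vert X_1X_k-\sum_ja_{kj}X_j\Vert_2\to0$ by \eqref{eq-hyper}. The component of degree $k-1$ is $Y_{k-1}-a_{k,k-1}X_{k-1}$. Now apply the equivalence above inductively.
\end{proof}

We turn to the examples. Let $W(r;\alpha,\alpha')$ be the kernel with $r$ equal steps which takes the value $\alpha$ on the diagonal blocks and $\alpha'$ on the others. For a finite graph $F$, let $W_F$ be the choice of sign with commutation graph $F$. In particular $W_{K_1}$ is the constant $-1$. The \emph{crown} $\Cr_r$ has the vertices $1,\dots,r,1',\dots,r'$ and the edges $ij'$, $i\ne j$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\toprule
&kernel&range&$\om_k$ (up to the first zero)\\
\midrule
(a)&constant $q$&$-1<q\le1$&$\om_k=1+q+\dots+q^{k-1}$\\
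(b)&$W(r;1,-1)$&$r\ge2$&$\om_{2j}=\frac{2j}r$,\quad $\om_{2j+1}=1+\frac{2j}r$\\
(c)&$W(r;-1,0)$&$r\ge3$&$\om_1=1$,\quad $\om_k=1-\frac1r$ for $k\ge2$\\
(d)&$W(2;-1,-t)$&$-1<t<1$&$\om_{2j}=\frac{1-t^j}2$,\quad $\om_{2j+1}=\frac{1+t^j}2$\\
\midrule
(e)&$W_{K_r}$&$r\ge1$&$\om_k=\frac{k(r-k+1)}r$\\
(f)&$W_{rK_2}$&$r\ge2$&$\om_{2j}=\frac jr$,\quad $\om_{2j+1}=1-\frac jr$\\
(g)&$W_{\Cr_r}$&$r\ge3$&$\om_{4j}=\frac{2j}r$,\quad $\om_{4j+1}=1-\frac{2j}r$,\\
&&&$\om_{4j+2}=1-\frac{2j+1}r$,\quad $\om_{4j+3}=\frac{2j+1}r$\\
(h)&$W_{C_5}$&&$(\om_1,\dots,\om_4)=(1,\frac45,\frac15,0)$\\
\bottomrule
\end{tabular}
\medskip
\caption{The distance-regular kernels. The diameter is infinite in (a)--(d) and finite in (e)--(h).}\label{table}
\end{table}

\begin{prop}\label{prop-examples}
The kernels in Table \ref{table} are distance-regular, with the stated $\om_k$. These sequences, read up to their first zero, are pairwise different.
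\end{prop}

\begin{proof}
(a) Here $c(\x)=q^k$ for all $\x$.

(b) If a tuple has $k_i$ entries in the $i$-th step, then by MacMahon's formula $s$ is $\pm\prod k_i!$ times the Gaussian multinomial coefficient at $-1$. This vanishes when two of the $k_i$ are odd. Since $u_x^2=1$, we get $c_{2j}=1$ and $c_{2j+1}=2/r-1$.

In the other cases we use Lemma \ref{lem-active}(2).

(c) An active tuple of length $k\ge2$ meets two steps, so $c_k=0$. Also $c_1=-1/r$.

(d) Because of the matching, the numbers of entries in the two steps differ by at most one. The product of the two rows is the constant $t$. So $c_{2j}=t^j$ and $c_{2j+1}=-t^j(1+t)/2$.

In (e)--(h) the entries of an active tuple lie in different steps, since there are no twins. We check that the active sets of a given size form at most one orbit under automorphisms. The constants are then found by counting.

(e) This is clear, and $c_k=1-2k/r$.

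(f) An active set consists of edges and at most one more vertex. We get $c_{2j}=1-2j/r$ and $c_{2j+1}=(2j+1)/r-1$.

(g) Let an active set of size $k$ contain exactly $p$ pairs $\{i,i'\}$. On each side it has at most one more vertex, since two would be twins. For odd $k$ this determines the orbit. For even $k$ we have $p\in\{k/2,k/2-1\}$, and $p$ is even because there are $2\binom{k/2}2+p$ non-edges. This again determines the orbit. The constants $c_{4j},\dots,c_{4j+3}$ are $1-4j/r$, $-1/r$, $(4j+2)/r-1$, $1/r$.

(h) The nonempty active sets are $K_1$, $K_2$ and $K_2+K_1$, with $c=-\frac15,-\frac35,-\frac15$.

Finally, the pair $(c_1,c_2)$ separates the kernels (a)--(d). The number $\om_2$ separates (e)--(h), except for $\Cr_5$ and $C_5$, which differ in $\om_4$.
\end{proof}

\section{Finite commutation graphs}\label{sec-finite}

In this section $F$ is a finite graph whose vertices carry positive masses. We write $|S|$ for the mass of a set, $N_x$ for the set of neighbors of $x$, and $\mu(x,y)=|N_x\cap N_y|$. Degrees are measured by mass, and induced subgraphs keep their masses. A \emph{blow-up} of a graph is obtained by replacing its vertices with classes of twins, all classes having the same mass.

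We define $W_F$ as before, now with steps proportional to the masses. Merging twins does not change it. Let $O(A)$ be the set of vertices with an odd number of neighbors in $A$. If the total mass is one, then $c(A)=(-1)^{\#A}(1-2|O(A)|)$. So $W_F$ is distance-regular exactly when $|O(A)|$ depends only on $\#A$ for active $A$. We then call $F$ \emph{admissible}. If this is required only for $\#A\le3$, we call $F$ \emph{$3$-admissible}.

An admissible graph is regular, of degree $d$ say. For $v\notin A$ we have $|O(A\cup\{v\})|=|O(A)|+d-2|N_v\cap O(A)|$. Hence
\begin{equation}\label{eq-step}
|N_v\cap O(A)|\ \text{ depends only on $\#A$, whenever $A$ and $A\cup\{v\}$ are active.}
\end{equation}
By Lemma \ref{lem-active}(3), every neighborhood $N_v$ is therefore admissible. For an edge $xy$, let $E_{xy}$ be the complement of $O(x,y)$. It consists of the vertices adjacent to both or neither of $x,y$, and it does not contain $x$ or $y$. Already for a $3$-admissible graph there are constants $\lambda$ and $m$ with
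\begin{equation}\label{eq-m}
\mu(x,y)=\lambda,\qquad |N_v\cap O(x,y)|=m\qquad(xy\text{ an edge},\ v\in E_{xy}).
\end{equation}
Here $m$ is defined if there is an active triple. If there is a triangle, then $m>0$. If $m>0$, the graph is connected.

\begin{lem}\label{lem-E}
Let $F$ be admissible. The nonempty graphs $E_{xy}$ are $3$-admissible of degree $a=d-m$. Their constants $\lambda',m'$ in \eqref{eq-m}, when defined, do not depend on $xy$. If $F$ has no triangle, they are admissible. If $m'$ is defined, then
\begin{equation}\label{eq-five}
|N_v\cap O(A)|=2m'\qquad\text{whenever $\#A=4$, $v\notin A$, and $A$, $A\cup\{v\}$ are active.}
\end{equation}
\end{lem}

\begin{proof}
For $B\subset E_{xy}$ we have
\[
2|O(B)\cap E_{xy}|=|O(B\cup\{x,y\})|+|O(B)|-|O(x,y)|.
\]
The first claims now follow from \eqref{eq-m} and Lemma \ref{lem-active}(3),(5). By \eqref{eq-step} it suffices to check \eqref{eq-five} in one instance. Take an active triple $\{z,w,v\}\subset E_{xy}$ in which $zw$ is an edge, and let $A=\{x,y,z,w\}$. The set $N_v\cap O(A)$ is the symmetric difference of $N_v\cap O(x,y)$ and $N_v\cap O(z,w)$, which both have mass $m$. So its mass is $2|N_v\cap O(z,w)\cap E_{xy}|=2m'$.
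\end{proof}

When there is no triangle, \eqref{eq-m} reads
\begin{equation}\label{eq-mu}
\mu(x,v)+\mu(y,v)=m\qquad(xy\text{ an edge},\ v\in E_{xy}).
\end{equation}
Going around a pentagon, this forces $\mu=m/2$ on each of its five diagonals. We will also use that a triangle-free $d$-regular graph of total mass $2d$ is complete bipartite. Its sides are $N_x$ and $N_y$, for any edge $xy$.

\begin{lem}\label{lem-pentagon}
A triangle-free $3$-admissible graph which has an active triple and satisfies $m=d$ is a blow-up of $C_5$.
\end{lem}

\begin{proof}
We may assume that there are no twins. Then both terms in \eqref{eq-mu} are less than $d$, hence positive. So there is a pentagon $(v_i)_{i\in\mathbb Z/5}$. The sets $V_i=N_{v_{i-1}}\cap N_{v_{i+1}}$ are disjoint and have mass $d/2$, whence $N_{v_i}=V_{i-1}\cup V_{i+1}$.

Let $v\in V_i$. By \eqref{eq-mu} for the edge $v_{i+2}v_{i-2}$, all neighbors of $v$ lie in $\bigcup_{j\ne i}V_j$. None lies in $V_{i\pm2}$, as there is no triangle. Thus $N_v=N_{v_i}$ and $v=v_i$. So the pentagon is a component with equal masses, and the graph is connected because $m>0$.
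\end{proof}

The next proof is an induction through neighborhoods, in the spirit of Gardiner's classification of homogeneous graphs \cite{Ga76}. We use Olariu's theorem \cite{Ol88}: a connected graph with no induced paw is triangle-free or complete multipartite.

\begin{prop}\label{prop-finite}
Every admissible graph is a blow-up of $K_r$ $(r\ge1)$, $rK_2$ $(r\ge2)$, $\Cr_r$ $(r\ge3)$ or $C_5$.
\end{prop}

\begin{proof}
We use induction on the number of vertices. We may assume that $F$ has an edge $xy$ and no twins.

\smallskip
\emph{Case 1: $F$ has no triangle.} Put $E=E_{xy}$. Its mass does not depend on the edge. If $E$ is empty, then $F=K_2$. Otherwise $m$ is defined. For distinct non-adjacent vertices $v,v'$, some neighbor of $v$ is not adjacent to $v'$, so \eqref{eq-mu} gives
\begin{equation}\label{eq-mum}
\mu(v,v')\le m.
\end{equation}
If $m=0$, it follows that $F=rK_2$, with all masses equal to $d$. If $m=d$, we use Lemma \ref{lem-pentagon}. So let $0<m<d$. Then $E$ has degree $a=d-m>0$.

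For $v\in(N_x\cup N_y)\setminus\{x,y\}$ put $S_v=N_v\cap E$, which is an independent set. Such a vertex $v$ exists since $m>0$, and by symmetry we consider $v\in N_y$. As $N_v\subset N_x\cup E$, \eqref{eq-mum} gives
\begin{equation}\label{eq-S}
|S_v|=d-\mu(x,v)\ge a.
\end{equation}
If $z\in S_v$ and $w\in N_z\cap E$, then $xyvzw$ is an induced path. Repeated use of \eqref{eq-mu} gives
\begin{equation}\label{eq-path}
\mu(x,v)=\mu(y,z)=\mu(x,w)=\mu(v,w).
\end{equation}

Suppose first that $|E|=2a$. Then $E$ is complete bipartite, and by \eqref{eq-S} each $S_v$ is one of its sides. So each side consists of twins, and $E=\{z,w\}$ with both masses equal to $a$. Say $S_v=\{z\}$. Then $\mu(y,z)=\mu(x,w)=m$ by \eqref{eq-S} and \eqref{eq-path}, and hence $\mu(x,z)=\mu(y,w)=0$. Thus $F$ is bipartite with sides $N_x\cup\{z\}$ and $N_y\cup\{w\}$. Each of $x,y$ misses exactly one vertex of the opposite side, and that vertex has mass $a$. This applies to every edge and $F$ is connected, so $F$ is a crown with equal masses.

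Suppose now that $|E|\ne2a$. By induction $E$ is a blow-up of $rK_2$, $C_5$ or $\Cr_r$, with classes of mass $b$ say. In particular $m'$ is defined. We apply \eqref{eq-five} to the path above, with $A=\{x,y,z,w\}$. The set $N_v\cap O(A)$ is the symmetric difference of $N_v\cap N_x$ and $N_v\cap N_w$, which have equal mass by \eqref{eq-path}. Hence
\begin{equation}\label{eq-Sw}
|S_v\cap N_w|=m'\qquad\text{for every $w\in E$ with a neighbor in $S_v$.}
\end{equation}
This excludes each of the three possibilities.
\begin{itemize}
\item For $rK_2$ we have $m'=0$, whereas the left side of \eqref{eq-Sw} is positive.
\item For $C_5$ we have $a=m'=2b$. By \eqref{eq-S}, $S_v$ is the union of two non-adjacent classes. Some class is adjacent to just one of them, contrary to \eqref{eq-Sw}.
\item For $\Cr_r$ we have $a=(r-1)b$ and $m'=(r-2)b>0$. Suppose that $S_v$ lies in one side. A vertex $w$ of the other side has $|S_v\cap N_w|\ge|S_v|-b\ge m'$. Equality forces $|S_v|=(r-1)b$, and forces $S_v$ to contain the class missed by $w$. This cannot hold for all $r$ classes. So $S_v$ meets both sides, and therefore lies in two classes $i,i'$. By \eqref{eq-S}, $r=3$ and $\mu(x,v)=m$. Then $\mu(y,\cdot)=m$ on $S_v$ by \eqref{eq-path}. But the classes $i,i'$ are joined by a path of length three in $E$, along which $\mu(y,\cdot)$ must alternate between $m$ and $0$ by \eqref{eq-mu}.
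\end{itemize}

\emph{Case 2: $F$ has a triangle.} Then $\lambda>0$ and $F$ is connected. If $F$ has no induced paw, it is complete multipartite and regular, as required. Suppose that $xyz$ is a triangle and that $w$ is adjacent to $z$ but not to $x,y$. We derive a contradiction.

By induction $N_z$ is a blow-up of $rK_2$, $\Cr_r$ or $C_5$. In particular $x,y,z$ have no common neighbor, so $m=2\lambda<d$. By \eqref{eq-m}, no triangle then has a common neighbor. Thus every neighborhood is triangle-free, of degree $\lambda$ and mass $d>2\lambda$, and so is of one of these three kinds. For an edge $pp'$ and $v\in E_{pp'}$, the graph $N_v\cap E_{pp'}$ is regular of degree $\lambda'$. Taking $pp'$ inside $N_v$, whose classes have mass $b$ say, we find
\[
(d,\lambda,\lambda')=(2rb,\,b,\,b),\qquad(2rb,\,(r-1)b,\,b),\qquad(5b,\,2b,\,0)
\]
for the three kinds. Hence all neighborhoods are of the same kind, with the same $b$. The graph $E=E_{xy}$ has degree $a=d-2\lambda$ and contains the independent set $N_x\cap N_y$, of mass $\lambda$.

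Let the neighborhoods be blow-ups of $\Cr_r$. Then $a=2b$ and $\lambda'=b$, so the neighborhoods in $E$ are complete bipartite and $E$ has no induced paw. As $E$ is $3$-admissible and has a triangle, it is connected. Thus it is complete tripartite with parts of mass $b$. This is impossible because $\lambda\ge2b$.

For the other two kinds we use a house. The neighbors of $w$ in $O(x,y)$ have mass $2\lambda$, while $\mu(w,z)=\lambda$. So one of them, $v$, is not adjacent to $z$. We may assume that $v$ is adjacent to $x$ and not to $y$. Then $A=\{x,y,z,w\}$ is a paw and $A\cup\{v\}$ is a house. Put $T=N_v\cap O(y,z)$ and $T'=N_v\cap O(x,w)$. We have $|T|=2\lambda$, and if $m'$ is defined, \eqref{eq-five} says that
\begin{equation}\label{eq-house}
|T\mathbin{\triangle}T'|=2m'.
\end{equation}

Let the neighborhoods be blow-ups of $rK_2$. Then $E$ has triangles and no $K_4$, so $m'=2\lambda'=2\lambda$. The graph $N_v\setminus T=N_v\cap E_{yz}$ has degree $\lambda'=\lambda$, and is therefore a union of components of $N_v$. It contains $x$ and not $w$. So $T'$ has mass $\lambda$ inside $T$ and mass $\lambda$ outside. This gives $|T\mathbin{\triangle}T'|=2\lambda$, contrary to \eqref{eq-house}.

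Finally, let the neighborhoods be blow-ups of $C_5$. Then $E$ is triangle-free of degree $b$ and has an independent set of mass $2b$. So it is not complete bipartite, and $m'$ is defined. We have $|T|=4b$. Also $|T'|\le2b$, because $x,w$ are non-adjacent vertices of $N_v$. By \eqref{eq-house}, $m'\ge b$, so $m'$ equals the degree of $E$. By Lemma \ref{lem-pentagon}, $E$ is a blow-up of $C_5$ with classes of mass $b/2$. Such a graph has no independent set of mass $2b$.
\end{proof}

\section{General kernels}\label{sec-general}

Throughout this section $W$ is a distance-regular kernel and $|\cdot|$ denotes Lebesgue measure. Relations between sets or functions are understood up to null sets.

\subsection{Kernels with values $\pm1$}

\begin{prop}\label{prop-pm}
If $|W|=1$ almost everywhere, then $W$ is the constant $1$ or one of the kernels {\rm(b)}, {\rm(e)--(h)}.
\end{prop}

\begin{proof}
Call $x,y$ adjacent if $W(x,y)=1$. The neighborhoods $N_x$ have a common measure $d$, and we may assume that $d>0$. Almost every adjacent pair satisfies $\norm{u_x-u_y}_1=1-c_2$. If $c_2=1$, adjacent points have the same neighborhood. Then $\Om$ splits into cliques of measure $d$ with no edges between them, and $W$ is $1$ or (b). From now on let $c_2<1$. We show that $W$ has finitely many steps.

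Cliques are active. So the common neighborhood of almost every $j$-clique has the same measure $p_j=2^{-j}\sum_i\binom jic_i$. Consequently, if the $j$-cliques have positive measure, each entry of a uniformly chosen $j$-clique is uniform on $\Om$. Since $L^1(\Om)$ is separable, there is a set $B$ of positive measure whose rows are at distance less than $1-c_2$ from each other. Almost every clique has at most one entry in $B$, so $j|B|\le1$. Thus there is a largest $h\ge2$ for which the $h$-cliques have positive measure. Put $p=p_{h-1}>0$.

Let $L$ be the common neighborhood of an $(h-2)$-clique $C$, and put $\mu(x,v)=|L\cap N_x\cap N_v|$. For almost every $C$, the graph on $L$ is triangle-free and $p$-regular. Suppose that $x,y,v\in L$ span only the edge $xy$. By Lemma \ref{lem-active}(3), $\{x,y,v\}\cup C'$ is active for each $C'\subset C$. Expanding the indicator function of $L$, we see that
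\[
\int_Lu_xu_yu_v=6p-|L|-4\big(\mu(x,v)+\mu(y,v)\big)
\]
is almost everywhere constant. So \eqref{eq-mu} holds in $L$, with a constant $m\le p$ independent of $C$.

Now let $x,v$ be non-adjacent, and suppose that $\theta=|N_x\setminus N_v|$ satisfies $0<\theta<p$. Choose $y\in N_x\setminus N_v$. Next choose the points of $C$ one at a time in $N_v$, so that $C\cup\{x,y\}$ is a clique. Each of them is chosen from a set of measure at least $p-\theta>0$. Hence, for almost every $(x,v)$, Fubini's theorem allows us to avoid all exceptional null sets. It also allows us to assume that the set $(L\cap N_x)\setminus N_v$, which contains $y$, has positive measure. Then
\[
0<p-\theta\le\mu(x,v)<p,\qquad\mu(x,v)+\mu(y,v)=m.
\]
If $m<p$, we obtain $\theta\ge p-m$. If $m=p$, both $\mu(x,v)$ and $\mu(y,v)$ are positive. Then $xv$ is a diagonal in a set of pentagons of $L$ of positive measure, so $\mu(x,v)=p/2$ and $\theta\ge p/2$.

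It follows that there is $\eta>0$ such that $\norm{u_x-u_v}_1\notin(0,\eta)$ for almost every pair. So the distribution of $u_x$ in $L^1(\Om)$ is supported on an $\eta$-separated set, which is countable. Thus $W$ has countably many steps. Every sequence of its rows has a subsequence which converges on each step, and hence in $L^1$. Therefore the number of steps is finite. Since $c_2<1$, we have $W=-1$ on the diagonal blocks, and Proposition \ref{prop-finite} applies.
\end{proof}

\subsection{Kernels with other values}

We now assume that $R=\{(x,z):|W(x,z)|<1\}$ has positive measure, and we write $R(x)=\{z:(x,z)\in R\}$. Note that $|c_1|<1$. On a pair in $R$, both signs occur with positive probability.

\begin{lem}\label{lem-average}
Let $f$ be bounded. If $\int fu_yu_{y'}=\kappa$ for almost every $(y,y')$ with $W(y,y')>-1$, then $\kappa=c_2\int f$.
\end{lem}

\begin{proof}
For almost every $v$ we have $\int c(v,y)\,dy=c_1^2$, and so
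\[
\iint\big(1+W(y,y')\big)u_y(v)u_{y'}(v)\,dy\,dy'=\int\big(1+W(v,y)\big)c(v,y)\,dy=(1+c_1)c_2 .
\]
Multiplying by $f(v)$ and integrating, we get $(1+c_1)\kappa=(1+c_1)c_2\int f$.
\end{proof}

\begin{lem}\label{lem-product}
For almost every $(x,z)\in R$ we have $R(x)\cup R(z)=\Om$, and $u_xu_z$ is the constant $c_2$.
\end{lem}

\begin{proof}
\emph{Step 1: some active tuples.} Call $(x_1,\dots,x_k)$ an \emph{$R$-path} if consecutive entries form pairs in $R$. Consider an $R$-path, possibly with extra points. Fix the signs of all pairs other than the $k-1$ consecutive ones, at values of positive probability. Then average $s$ uniformly over the signs of the consecutive pairs. Only the orderings which keep the path in its order survive.

With no extra point the average is $1$. With one extra point, or two adjacent ones, it is the corresponding number in \eqref{eq-insert}. Let $4\mid k$. Then $\Sigma_y$ is odd. Since $ij\equiv i+j-1\pmod4$ for odd integers $i,j$, the second number is congruent to $2(\Sigma_y+\Sigma_{y'})-k-2\equiv2\pmod 4$. Thus every $R$-path is active. If $4\mid k$, it stays active when we add any point, or any pair $y,y'$ with $W(y,y')>-1$.

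\emph{Step 2: identities for $g=u_xu_z$.} By separability of $L^1$, almost every $(x,z)\in R$ has the following two properties for all $\eta>0$.
\begin{itemize}
\item The pairs $(x',z')\in R$ with $\norm{u_{x'}-u_x}_1,\norm{u_{z'}-u_z}_1<\eta$ have positive measure.
\item The points $x'\in R(z)$ with $\norm{u_{x'}-u_x}_1<\eta$ have positive measure.
\end{itemize}
We start with the first property, and apply the second repeatedly to the last pair of a path. For each $k$ this gives a set of $R$-paths of positive measure whose rows are alternately within $k\eta$ of $u_x$ and $u_z$. Using Step 1 and \eqref{eq-DR} and letting $\eta\to0$, we obtain for $j\ge1$
\[
\int g^j=c_{2j},\qquad\int g^{2j}u_v=c_{4j+1},\qquad\int g^{2j}u_yu_{y'}=c_{4j+2},
\]
for almost every $v$ and almost every $(y,y')$ with $W(y,y')>-1$. Integrate the second identity over $v$, and apply Lemma \ref{lem-average} to the third. This gives
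\begin{equation}\label{eq-g}
\int g^{2j}u_v=c_1\int g^{2j},\qquad\int g^{2j+1}=c_2\int g^{2j}.
\end{equation}
The $R$-paths $(y,x,z,x')$ with $u_{x'}\to u_x$ give $\int(u_xu_y)g=c_4$ for almost every $y\in R(x)$. Both $u_xu_y$ and $g$ have squared $L^2$-norm $c_4$, so they are equal. By symmetry,
\begin{equation}\label{eq-same}
u_xu_y=g\ \text{ for a.e.\ }y\in R(x),\qquad u_zu_y=g\ \text{ for a.e.\ }y\in R(z).
\end{equation}

\emph{Step 3: the set $U=\{|g|=1\}$ is null.} Its complement $R(x)\cup R(z)$ has positive measure. Letting $j\to\infty$ in the first identity of \eqref{eq-g} gives $\int_Uu_v=c_1|U|$. So the mean of $u_v$ over $R(x)\cup R(z)$ is $c_1$.

For almost every $v\in U$, \eqref{eq-same} shows that $u_v$ equals $W(z,v)$ on $R(x)$ and $W(x,v)$ on $R(z)$. If $g(v)=1$, the mean would be $\pm1$, which is impossible. Hence $g=-1$ on $U$. The second identity of \eqref{eq-g} now gives $-|U|=c_2|U|$ in the limit. Since $c_2=\int g>-1$, we get $|U|=0$.

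\emph{Step 4: $g$ is constant.} Let $W(y,y')>-1$. By Step 3, for almost all such $y,y'$ it has positive probability that $xz$ and $yy'$ are edges and that each of $y,y'$ is adjacent to both or neither of $x,z$. So $(x,z,y,y')$ is active by Lemma \ref{lem-active}(5), and $\int gu_yu_{y'}=c_4$. Lemma \ref{lem-average} gives $c_4=c_2^2$, that is, $\int g^2=(\int g)^2$.
\end{proof}

\begin{prop}\label{prop-random}
If $R$ has positive measure, then $W$ is one of the kernels {\rm(a)}, {\rm(c)}, {\rm(d)}.
\end{prop}

\begin{proof}
Put $t=c_2$, and suppose first that $t\ne0$. Fix $(x,z)\in R$ for which Lemma \ref{lem-product} and \eqref{eq-same} hold. The rows $u_x,u_z$ do not vanish. So the points of $R(x)$ have the row $u_z$, and those of $R(z)$ have the row $u_x$. If $u_x=u_z$, then $W$ is constant.

Otherwise $W$ has the two steps $R(x)$ and $R(z)$. Its off-diagonal value $\alpha'$ lies in $(-1,1)$, and its diagonal values lie in $\{\pm1\}$. Since $u_xu_z=t$, both diagonal values equal $\alpha=t/\alpha'$. Since $\int u_x=\int u_z$, the steps have equal measure. If $\alpha=1$, the pairs inside a step are active, which gives the false equation $(1+\alpha'^2)/2=\alpha'$. So $\alpha=-1$ and $W$ is (d).

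Now let $t=0$. Evaluating \eqref{eq-DR} on $R$-paths shows that $c_k=0$ for all $k\ge2$. Put $T_v=\{u_v\ne0\}$. By Lemma \ref{lem-product}, for almost every $v$ we have $|W|=1$ on $T_v\times T_v$. So $T_v\subset T_x$, and by symmetry $T_v=T_x$, for almost every pair with $W(v,x)\ne0$. Thus $W$ vanishes between $T_v$ and its complement.

If $|T_v|>0$, the restriction of $W$ to $T_v$, with normalized measure, is a distance-regular kernel with values $\pm1$. Its constants are $c_k/|T_v|$ for $k\ge1$. So its numbers $\om_k$ all equal $1+c_1/|T_v|$ for $k\ge2$. By Proposition \ref{prop-pm} and Table \ref{table}, they must either tend to infinity or reach zero. Hence $|T_v|=-c_1$ and $W=-1$ on $T_v\times T_v$.

Unless $W=0$, it follows that $c_1<0$, and then $|T_v|>0$ for almost every $v$. So $W=W(r;-1,0)$ with $r=-1/c_1\ge2$. This is (c), or (d) with $t=0$.
\end{proof}

\section{Weighted graphs on hypercubes and orthogonal polynomials}\label{sec-main}

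Propositions \ref{prop-examples}, \ref{prop-pm} and \ref{prop-random} show that Table \ref{table} lists exactly the distance-regular kernels. We can now prove the main result. Convergence in distribution means convergence of all mixed moments.

\begin{thm}\label{thm-main}
Let $(\eps_l)$ be any sequence of choices of sign, and write $X_k=X_k^{\eps_l}$. The following are equivalent.
\begin{enumerate}
\item For every $k\ge0$ there is a real monic polynomial $Q_k$ of degree $k$ such that $\norm{X_k-Q_k(X_1)}_2\to0$ as $l\to\infty$.
\item The sequence $(\eps_l)$ converges to one of the kernels in Table \ref{table}.
\end{enumerate}
In this case one can take $Q_k=P_k$ as in \eqref{eq-OP}, and for every $k$
\[
(X_1,\dots,X_k)\stackrel{\mathrm{dist}}{\longrightarrow}(P_1(G),\dots,P_k(G)),
\]
where $G$ has the symmetric law with Jacobi parameters $(\om_j)$. Each kernel of the table occurs.
\end{thm}

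\begin{proof}
Propositions \ref{prop-reduce}(1) and \ref{prop-examples} show that (2) implies (1) with $Q_k=P_k$.

Assume (1). By Proposition \ref{prop-reduce}(2), every subsequential limit is distance-regular, and so is in the table. Its numbers $\om_k$ are determined, up to their first zero, by the $Q_k$. By Proposition \ref{prop-examples} all subsequential limits coincide, which gives (2).

Next, $\tau(P_k(X_1))\to\delta_{k0}=\E\,P_k(G)$ for all $k$. So the moments of $X_1$ converge to those of $G$. By \eqref{eq-hyper}, $\norm{X_k-P_k(X_1)}_p\to0$ for every $p<\infty$, and H\"older's inequality gives the joint convergence. The last statement holds because every kernel is a limit of choices of sign.
\end{proof}

\begin{cor}\label{cor-q}
Let $-1\le q\le1$. Then $\norm{X_k-H_k^q(X_1)}_2\to0$ for all $k$ if and only if the commutation graphs are quasirandom with edge density $(1+q)/2$.
\end{cor}

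\begin{proof}
The $H^q_k$ satisfy \eqref{eq-OP} with $c_k=q^k$, which are constants of the kernel $q$. Apply Proposition \ref{prop-reduce}, Theorem \ref{thm-main} and the last statement of Proposition \ref{prop-examples}.
\end{proof}

\begin{cor}\label{cor-exact}
Let $\eps$ be a choice of sign on $n$ points. The linear span of $X_0,\dots,X_n$ is an algebra if and only if the commutation graph is a blow-up, with classes of equal size, of $K_r$, $rK_2$, $\Cr_r$ or $C_5$.
\end{cor}

\begin{proof}
By \eqref{eq-rec}, the span is an algebra exactly when each $Y_k$ is a multiple of $X_k$. This is condition (1) of Theorem \ref{thm-main} for the constant sequence $\eps_l=\eps$. Apply Propositions \ref{prop-reduce}, \ref{prop-examples} and \ref{prop-finite}.
\end{proof}

\begin{rem}{\rm
\begin{enumerate}
\item The Jacobi parameters identify the limits, see \cite{HO07, KLS}. In (b), $G$ has a density proportional to $|x|^{r-1}e^{-rx^2/2}$, and the $P_k$ are generalized Hermite polynomials. In (c), $\sqrt r\,G$ has the Kesten law of the $r$-regular tree. In (d), $P_{2j}(x)$ is the monic Al-Salam--Chihara polynomial of degree $j$ in $x^2-1$, with base $t$ and parameters $1,-1$. In (e), the $P_k$ with $k\le r$ are Krawtchouk polynomials. The patterns (b) and (e) are those of Green's parabosons and parafermions of order $r$.

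\item It is not enough to assume condition (1) of Theorem \ref{thm-main} for $k\le7$. Take the Higman--Sims graph \cite{HS68} as the commutation graph, so that $n=100$. It is triangle-free of degree $22$. Its independent pairs have $6$ common neighbors, and its independent triples have $2$. By Lemma \ref{lem-active}(1),(2), its nonempty active sets with at most five vertices are $K_1$, $K_2$, $K_2+K_1$, $2K_2$, $2K_2+K_1$ and the path on five vertices. For these sets $|O(A)|=22\,\#A-12i_2+8i_3$, where $i_j$ counts the independent $j$-subsets of $A$. Both graphs on five vertices give $46$, so \eqref{eq-DR} holds up to length five. By the proof of Proposition \ref{prop-reduce}, $X_k=P_k(X_1)$ holds exactly for all $k\le7$. Yet the graph is not in our list. We do not know whether some fixed finite range of $k$ suffices.
\end{enumerate}
}\end{rem}

\begin{thebibliography}{99}

\bibitem{Bi97} P. Biane, \emph{Free hypercontractivity}, Comm. Math. Phys. \textbf{184} (1997), 457--474.

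\bibitem{BS91} M. Bo\.zejko and R. Speicher, \emph{An example of a generalized Brownian motion}, Comm. Math. Phys. \textbf{137} (1991), 519--531.

\bibitem{COY} G. C\'ebron, P. Oliveira Santos and P. Youssef, \emph{Graphon-theoretic approach to central limit theorems for $\epsilon$-independence}, arXiv:2411.13062.

\bibitem{CSS} K. Celano, N. Sieger and S. Spiro, \emph{Eulerian polynomials for digraphs}, arXiv:2309.07240.

\bibitem{CGW} F. R. K. Chung, R. L. Graham and R. M. Wilson, \emph{Quasi-random graphs}, Combinatorica \textbf{9} (1989), 345--362.

\bibitem{Ga76} A. Gardiner, \emph{Homogeneous graphs}, J. Combin. Theory Ser. B \textbf{20} (1976), 94--102.

\bibitem{Gr53} H. S. Green, \emph{A generalized method of field quantization}, Phys. Rev. \textbf{90} (1953), 270--273.

\bibitem{HLO} Y. Hibino, H. H. Lee and N. Obata, \emph{Asymptotic spectral distributions of distance $k$-graphs of Cartesian product graphs}, arXiv:1304.1236.

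\bibitem{HS68} D. G. Higman and C. C. Sims, \emph{A simple group of order 44,352,000}, Math. Z. \textbf{105} (1968), 110--113.

\bibitem{HO07} A. Hora and N. Obata, \emph{Quantum Probability and Spectral Analysis of Graphs}, Springer, 2007.

\bibitem{KLS} R. Koekoek, P. A. Lesky and R. F. Swarttouw, \emph{Hypergeometric Orthogonal Polynomials and Their $q$-Analogues}, Springer, 2010.

\bibitem{LO} H. H. Lee and N. Obata, \emph{Distance $k$-graphs of hypercube and $q$-Hermite polynomials}, arXiv:1208.3792.

\bibitem{LS06} L. Lov\'asz and B. Szegedy, \emph{Limits of dense graph sequences}, J. Combin. Theory Ser. B \textbf{96} (2006), 933--957.

\bibitem{Ol88} S. Olariu, \emph{Paw-free graphs}, Inform. Process. Lett. \textbf{28} (1988), 53--54.

\bibitem{Sp92} R. Speicher, \emph{A non-commutative central limit theorem}, Math. Z. \textbf{209} (1992), 55--66.

\end{thebibliography}

\end{document}
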